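\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rel}{\mathcal{R}}

\title{Sharp Thresholds for Learning in Noisy Linear Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the i.i.d.\ prophet inequality in which each of $n$ rewards is an unknown linear function of an observed $d$-dimensional feature and is seen through noise of level $\sigma$. Kim and Perchet obtained the competitive ratio $1-1/e$ in this model. Under weaker conditions, we give a policy that asymptotically earns as much as the best stopping rule that knows the parameter, and hence attains the optimal ratio $0.745\ldots$ If $\kappa$ bounds the leverage of the features, it suffices that $n\gg\kappa\log\log d$ and that the prophet's value is $\gg\sigma\sqrt{\kappa\Lambda/n}$, where $\Lambda=\min\{d,2+\log(nd/\kappa)\}$. Both conditions are sharp as $d\to\infty$. Below the noise threshold, the ratio can tend to zero. Without noise, the optimal worst-case ratio tends to $0.745\ldots$ if and only if $\kappa\log\log d=o(n)$, and it tends to $1/e$ when $n\le\kappa\log\log d$.
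\end{abstract}

\section{Introduction}

In a prophet inequality, a gambler inspects $n$ random rewards in sequence and may keep one of them, provided that it is claimed on arrival. The gambler's expected payoff is compared with the expected maximum, denoted $\OPT$. For i.i.d.\ rewards with a known distribution, the best ratio that can be guaranteed is the Hill--Kertz constant $\gamma^*\approx0.745$ \citep{hill1982,kertz1986,correa2017}. For an unknown distribution it is only $1/e$ \citep{correa2019}.

\citet{kim2026} showed that linear structure overcomes the $1/e$ barrier, even when the rewards are noisy. In their model the reward is $x^\top\theta$, where $\theta$ is unknown and $x\in\mathbb{R}^d$ is an observed feature with an accessible distribution. Suppose that $\|x\|^2\le L$, $\|\theta\|^2\le S$ and $\E[xx^\top]\succeq\lambda I$. Their main theorem gives the asymptotic ratio $1-1/e\approx0.632$ when the exploration length $\ell_n=o(n)$ satisfies
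\begin{equation}\label{eq:KP}
\ell_n=\omega\Big(\frac{L\log d}{\lambda}\Big)
\qquad\text{and}\qquad
\OPT=\omega\Bigg(\sqrt{\frac{L(\sigma^2d+S)\log(Ln)}{\lambda\ell_n}}\Bigg).
\end{equation}

In this work we replace the ratio and both conditions by sharp ones. Our conditions involve the features only through their dimension and a bound $\kappa$ on their leverage. One may always take $\kappa=L/\lambda$.

\paragraph{Stopping before the parameter is identified.}
The first condition in \eqref{eq:KP} is the coupon-collector cost of seeing every direction of $\mathbb{R}^d$. The gambler need not pay it, because it can pass over the few candidates that it cannot evaluate. After $\ell$ observations, the unexplained part of a typical feature has relative squared length at most about $e^{-\ell/\kappa}$. This part acts as noise, and choosing the best of polynomially many candidates multiplies its variance by about $\log d$. The two effects balance at $\ell=\kappa\log\log d$. We prove that this is the true cost of exploration, including the leading constant.

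\paragraph{Summary of Contributions.}
\begin{itemize}
\item \textbf{Optimal ratio.} We propose a policy with a finite-horizon guarantee against the optimal stopping rule that knows $\theta$ (Theorem~\ref{thm:main}). It achieves the ratio $\gamma^*$, which is the best possible even under \eqref{eq:KP}. No bound on $\theta$ is needed.
\item \textbf{Optimal noise condition.} The policy needs only $\OPT=\omega(\sigma\sqrt{\kappa\Lambda/n})$. Thus the product of $d$ and $\log n$ in \eqref{eq:KP} becomes at most their minimum, up to a constant. We prove a lower bound of the same order (Theorem~\ref{thm:noise}).
\item \textbf{Optimal horizon condition.} The policy needs only $\kappa\log\log d=o(n)$, and this is necessary even without noise. In the noise-free case we also find the exact fraction of the informed online optimum that can be guaranteed, for every limit of $\kappa\log\log d/n$ (Theorem~\ref{thm:horizon}).
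\end{itemize}

\section{Related Work}

\paragraph{Known Reward Distributions.}
\citet{hill1982} characterized the worst-case i.i.d.\ ratio for each horizon, and \citet{kertz1986} found its limit $\gamma^*$. \citet{correa2017} proved that $\gamma^*$ is attainable for every horizon. \citet{brustle2024} compared a gambler and a prophet whose horizons differ.

\paragraph{Unknown Reward Distributions.}
The $1/e$ barrier of \citet{correa2019} persists with $o(n)$ offline samples, whereas $O_\varepsilon(n)$ samples give $\gamma^*-\varepsilon$ \citep{rubinstein2020}. \citet[Theorem C.2]{feng2026} showed that uncertainty between just two distributions already forces a ratio below $\gamma^*$. The work closest to ours is that of \citet{kim2026}, from which we take the model and the Explore-then-Decide format. We know of no better guarantee than theirs for this model. \citet{kim2026b} combined exploration with plug-in dynamic programming, as we do, and matched the informed optimum for noise-free one-parameter families of exponential type.

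\paragraph{Techniques.}
Discarding poorly covered features is a form of pessimism, familiar from offline linear bandits \citep{li2022}. \citet{mourtada2022} analyzed the average risk of ridge regression without matrix concentration; we need instead the largest error among $n$ candidates. Lemma~\ref{lem:inverse} uses the randomized Kaczmarz contraction of \citet{strohmer2009}, and reducing a residual with fresh samples is the idea behind the golfing scheme of \citet{gross2011}. We also use a self-normalized inequality of the kind in \citet{delyon2009}. Our lower bounds use Fano's inequality, the second-moment method for hiding one signal among many \citep{ingster2003}, a discrete form of the classical conjugate prior for the secretary problem \citep{ferguson1989}, and linear constraints in the spirit of \citet{buchbinder2014}.

\section{Problem Statement}

The features $x_1,\dots,x_n$ are i.i.d.\ from $\D_x$. The rewards are $X_i=x_i^\top\theta$, with common distribution $\D$. The unknown parameter $\theta$ is \emph{admissible}, meaning that $X_i\ge0$ almost surely. At stage $i$ the gambler sees $x_i$ and
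\[
y_i=X_i+\eta_i .
\]
The $\eta_i$ are i.i.d., independent of the features, and satisfy $\E e^{s\eta_i}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb{R}$. A policy chooses a possibly randomized stopping time $\tau\in[n+1]$ and earns $X_\tau$, where $X_{n+1}=0$. As in the algorithms analyzed by \citet{kim2026}, the gambler knows $n$ and has oracle access to $\D_x$. All parameters of an instance may depend on $n$.

\begin{assumption}\label{ass:lev}
The matrix $\Sigma=\E_{x\sim\D_x}[xx^\top]$ has rank at most $d$, and $x^\top\Sigma^{\dagger}x\le\kappa$ almost surely, where $1\le d\le\kappa\le n$.
\end{assumption}

Here $\Sigma^\dagger$ is the pseudoinverse. The mean of the leverage $x^\top\Sigma^\dagger x$ is the rank of $\Sigma$, so requiring $d\le\kappa$ loses nothing.

\paragraph{Notation.}
Logarithms are natural, and
\[
\Lambda=\min\{d,\;2+\log(nd/\kappa)\}.
\]
For a distribution $F$ on $[0,\infty)$ with finite positive mean, let $A_j(F)$ be the optimal stopping value of $j$ i.i.d.\ draws, and let $M_j(F)$ be their expected maximum. We write $\OPT=M_n(\D)$ and $\ON=A_n(\D)$. The observations up to any stage are independent of the later rewards, so $\ON$ is the best payoff of a policy that knows $\theta$.

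For $Z\sim F$ we have $A_0=0$ and $A_{j+1}=A_j+\E(Z-A_j)^+$. Both $A_j$ and $M_j$ are nondecreasing and concave in $j$. Hence, for $j\le k$,
\begin{equation}\label{eq:concave}
A_j\ge\tfrac jkA_k,\qquad M_j\ge\tfrac jkM_k,\qquad \E(Z-A_k)^+\le A_k/k .
\end{equation}
We use the classical i.i.d.\ prophet inequality \citep{hill1982,kertz1986,correa2017} in the form
\begin{equation}\label{eq:HK}
A_k(F)\ge\gamma^*M_k(F)\ \text{ for all $k$ and $F$},\qquad
\lim_{k\to\infty}\inf_F\frac{A_k(F)}{M_k(F)}=\gamma^*\in(0.74,0.75).
\end{equation}

\section{Attaining the Optimal Ratio}

\subsection{Explore-then-Decide with Screening}

Algorithm~\ref{alg:main} estimates $\theta$ in two steps, discards the features at which the estimate is unreliable, and then stops optimally for the estimated rewards.

\subsubsection{Strategy}

We restrict to the range of $\Sigma$ and replace $(x,\theta)$ by $(\Sigma^{-1/2}x,\Sigma^{1/2}\theta)$. This does not change the rewards, and it gives
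\begin{equation}\label{eq:white}
\E[xx^\top]=I,\qquad\|x\|^2\le\kappa,\qquad\E\|x\|^2\le d,\qquad\theta=\E[X_1x_1].
\end{equation}

\paragraph{Exploration.}
Given an integer $m\ge\kappa$, set
\[
\ell=3m+\lceil\kappa\log\Lambda\rceil,\qquad\rho=m/\Lambda .
\]
The first $m$ stages give an unbiased estimate $\theta_0$. The other exploration stages give a ridge estimate centered at $\theta_0$:
\begin{equation}\label{eq:est}
\theta_0=\frac1m\sum_{t=1}^my_tx_t,\qquad
V=\rho I+\sum_{t=m+1}^{\ell}x_tx_t^\top,\qquad
\hat\theta=V^{-1}\Big(\rho\theta_0+\sum_{t=m+1}^{\ell}y_tx_t\Big).
\end{equation}
With this centering, the error has mean zero even in the directions that the second sample misses.

\paragraph{Screening.}
Let $\hat\Sigma=\frac1m\sum_{t\le m}x_tx_t^\top$ and $r(x)=\rho V^{-1}x$. The set of reliable features is
\begin{equation}\label{eq:rel}
\Rel=\Big\{x:\ x^\top V^{-1}x\le\frac{3\|x\|^2}{m}\ \text{ and }\ r(x)^\top\hat\Sigma\,r(x)\le2\|r(x)\|^2\Big\}.
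\end{equation}
These tests use only the features. Unlike a confidence bound, they do not require the scale of the rewards or of the noise.

\paragraph{Decision with Dynamic Thresholds.}
Define the score and the thresholds by
\begin{equation}\label{eq:dp}
g(x)=(x^\top\hat\theta)^+\,\one\{x\in\Rel\},\qquad a_0=0,\qquad a_{j+1}=\E_{z\sim\D_x}\max\{g(z),a_j\}.
\end{equation}
The policy stops at the first $i>\ell$ with $g(x_i)\ge a_{n-i}$.

\begin{algorithm}[t]
\caption{Explore-then-Decide with Screening}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Integer $m\ge\kappa$ such that $\ell=3m+\lceil\kappa\log\Lambda\rceil<n$
\STATE Observe $(x_t,y_t)$ for $t=1,\dots,\ell$ without stopping
\STATE Compute $\hat\theta$, $\Rel$, $g$ and $(a_j)$ from \eqref{eq:est}--\eqref{eq:dp}
\FOR{$i=\ell+1,\dots,n$}
\STATE Observe $x_i$; if $g(x_i)\ge a_{n-i}$, stop with $\tau\leftarrow i$
\ENDFOR
\end{algorithmic}
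\end{algorithm}

\subsubsection{Theoretical Analysis}

We first note that no ratio above $\gamma^*$ can be guaranteed, even when $L$, $S$, $\lambda$ and $\OPT$ are of constant order (see Appendix~\ref{app:ceiling} for the proof).

\begin{proposition}\label{prop:ceiling}
For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, some instance with $d=1$, $\theta=1$ and features in $[1,C]$ has $\ON\le(\gamma^*+\varepsilon)\OPT$.
\end{proposition}

Our main guarantee holds at every finite horizon (see Appendix~\ref{app:main} for the proofs of the theorem and its corollary).

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:lev}, for every admissible $\theta$, the stopping time of Algorithm~\ref{alg:main} satisfies
\[
\E[X_\tau]\ \ge\ A_{n-\ell}(\D)-\sqrt{\frac\kappa m}\Big(13\,\ON+7\sigma\sqrt\Lambda\Big).
\]
In particular, if $\OPT>0$,
\[
\frac{\E[X_\tau]}{\OPT}\ \ge\ \gamma^*-\frac\ell n-13\sqrt{\frac\kappa m}-\frac{7\sigma}{\OPT}\sqrt{\frac{\kappa\Lambda}m}.
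\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that
\begin{equation}\label{eq:ours}
\kappa\log\log(16d)=o(n)\qquad\text{and}\qquad\OPT\ge f_n,\quad\text{where }\ 0<f_n=\omega\big(\sigma\sqrt{\kappa\Lambda/n}\big).
\end{equation}
Then one can choose $m=o(n)$ with $m=\omega(\kappa+\sigma^2\kappa\Lambda/f_n^2)$. For every such choice,
\[
\lim_{n\to\infty}\frac{\E[X_\tau]}{\ON}=1
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\E[X_\tau]}{\OPT}\ge\gamma^* .
\]
\end{corollary}

Taking $\kappa=L/\lambda$ shows how \eqref{eq:ours} relaxes \eqref{eq:KP}. The factor $\log d$ becomes $\log\log d$, the factor $d\log(Ln)$ becomes $\Lambda$, and $S$ disappears. For example, let $L/\lambda=\Theta(d)$, with $L$, $S$, $\sigma$ and $\OPT$ of constant order. Then \eqref{eq:KP} requires $d=o(\sqrt{n/\log n})$, whereas \eqref{eq:ours} allows every $d=o(n/\log n)$.

\section{Sharpness of the Conditions}

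\subsection{The Noise Condition}

The next result shows that the second condition in \eqref{eq:ours} has the right order for all $d\le\kappa\le n$ with $d$ large (see Appendix~\ref{app:noise} for the proof).

\begin{theorem}\label{thm:noise}
For every $\delta\in(0,1)$ there are $c_\delta,d_\delta>0$ with the following property. Let $d_\delta\le d\le\kappa\le n$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. There are a distribution $\D_x$ satisfying Assumption~\ref{ass:lev} and a finite set $\Theta$ of admissible parameters, each with
\[
\OPT\ge c_\delta\,\sigma\sqrt{\kappa\Lambda/n},
\]
such that every policy has $\E[X_\tau]\le7\delta\,\OPT$ for some $\theta\in\Theta$.
\end{theorem}

\subsection{The Horizon Condition}

To isolate the first condition in \eqref{eq:ours}, set $\sigma=0$ and define
\[
R_n=\inf_{\D_x}\,\sup_\tau\,\inf_\theta\frac{\E[X_\tau]}{\OPT},\qquad
R_n^{\mathrm{on}}=\inf_{\D_x}\,\sup_\tau\,\inf_\theta\frac{\E[X_\tau]}{\ON}.
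\]
Here $\D_x$ satisfies Assumption~\ref{ass:lev}, and $\theta$ is admissible with $\OPT>0$. We describe these ratios using
\[
\psi(\alpha)=\begin{cases}1-\alpha,&0\le\alpha\le\frac12,\\ \alpha e^{1/\alpha-2},&\frac12\le\alpha\le1,\\ 1/e,&1\le\alpha\le\infty,\end{cases}
\qquad\quad
\gamma(\alpha)=\liminf_{k\to\infty}\inf_F\frac{A_{k-\lfloor\alpha k\rfloor}(F)}{M_k(F)}\quad(0\le\alpha<1).
\]
Thus $\gamma(\alpha)$ is the ratio of an informed gambler who must skip a fraction $\alpha$ of the stages, as in the problem of \citet{brustle2024}. In particular $\gamma(0)=\gamma^*$. The following theorem is proved in Appendices~\ref{app:embed} and~\ref{app:horizon}.

\begin{theorem}\label{thm:horizon}
Let $d\le\kappa\le n$, $d\to\infty$ and $\kappa\log\log d/n\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $R_n^{\mathrm{on}}\to\psi(\alpha)$.
\item[(ii)] If $\alpha\ge1$, then $R_n\to1/e$.
\item[(iii)] If $0<\alpha\le1/10$, then $\gamma(\alpha)\le\liminf R_n\le\limsup R_n\le\gamma(\alpha)+e^{-1/\alpha}$.
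\item[(iv)] $\limsup R_n\le\gamma^*-\frac15\min\{\alpha,\frac1{10}\}$, and $R_n\to\gamma^*$ if and only if $\alpha=0$.
\end{enumerate}
\end{theorem}

By (ii), the linear structure is worth nothing in the worst case when $n\le\kappa\log\log d$. Algorithm~\ref{alg:main} attains the value in (i) for all $\alpha\le1/2$ and the lower bound in (iii). So the coefficient of $\kappa\log\Lambda$ in its exploration length is optimal.

\begin{remark}
The upper bounds in Theorem~\ref{thm:horizon} remain valid with noise, because a gambler can add noise to exact observations. They also remain valid under any promised lower bound on $\OPT$, because the hard parameters form a finite set that can be scaled up.
\end{remark}

\section{Conclusion}

In the i.i.d.\ noisy linear model, a gambler who learns from a single sequence can asymptotically match one who knows the parameter. This requires a horizon much longer than $\kappa\log\log d$ and a prophet value above the scale $\sigma\sqrt{\kappa\Lambda/n}$. We have not determined the ratio when $\OPT$ is a constant multiple of this scale, nor the exact limit of $R_n$ for $0<\alpha<1$. Non-identical distributions are not treated here.

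\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

By \eqref{eq:HK} and truncation, for every large $k$ there is a bounded $F$ with $A_k(F)\le(\gamma^*+\varepsilon/2)M_k(F)$. Scale it so that $M_k(F)=k$. For $n\ge k$, let the feature be $1+Z$, with $Z\sim F$, with probability $k/n$, and let it be $1$ otherwise. The number $J$ of draws from $F$ has mean $k$ and variance at most $k$.

Revealing the times of these draws can only help the gambler. So concavity gives $\ON\le1+\E A_J(F)\le1+A_k(F)$. By \eqref{eq:concave},
\[
\OPT\ge\E\min\{1,J/k\}\,M_k(F)\ge(1-k^{-1/2})M_k(F).
\]
A large enough fixed $k$ proves the claim. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

We work under \eqref{eq:white}. For a matrix $B\succ0$, vectors $z,x_t$, scalars $w_t$, and $z'=z-\sum_tw_tx_t$, we have
\begin{equation}\label{eq:var}
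z^\top\Big(B+\sum_tx_tx_t^\top\Big)^{-1}z\le\sum_tw_t^2+z'^\top B^{-1}z'.
\end{equation}
Indeed, the left side is the maximum over $u$ of
\[
\sum_t\big(2w_tu^\top x_t-(u^\top x_t)^2\big)+\big(2u^\top z'-u^\top Bu\big),
\]
and we may maximize each term separately.

The first lemma takes the place of the matrix Chernoff bound.

\begin{lemma}\label{lem:inverse}
Let $B_j=\rho I+\sum_{t\le j}x_tx_t^\top$. If $j\ge m+\kappa\log(m/\rho)$, then $\E B_j^{-1}\preceq I/m$.
\end{lemma}

\begin{proof}
Set $b_0=\rho$, $s_j=1/(b_j+\kappa)$ and $b_{j+1}=b_j/(1-s_j)$. We show by induction that $\E B_j^{-1}\preceq I/b_j$. For a unit vector $z$, apply \eqref{eq:var} with $B=B_j$, the single vector $x_{j+1}$, and the weight $s_jx_{j+1}^\top z$. The residual $z'$ is independent of $B_j$, and $\E\|z'\|^2\le1-2s_j+\kappa s_j^2$. Hence
\[
\E\,z^\top B_{j+1}^{-1}z\le s_j^2+\frac{1-2s_j+\kappa s_j^2}{b_j}=\frac{1-s_j}{b_j}=\frac1{b_{j+1}}.
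\]
Next, $b_{j+1}-b_j\ge s_jb_j$ and $\log(b_{j+1}/b_j)\ge s_j$. So $b_j+\kappa\log(b_j/\rho)$ grows by at least $1$ in each step, and it is therefore at least $j$. The assumption on $j$ now forces $b_j\ge m$.
\end{proof}

\begin{lemma}\label{lem:screen}
For every fixed $x$, $\Prob(x\notin\Rel)\le3\kappa/m$.
\end{lemma}

\begin{proof}
Let $\tilde\Sigma$ be the average of $x_tx_t^\top$ over $m$ stages. For any $z$ independent of these stages, and conditionally on $z$,
\begin{equation}\label{eq:cheb}
\E\|(\tilde\Sigma-I)z\|^2\le\frac\kappa m\|z\|^2,\qquad\text{and hence}\qquad
\Prob\big(z^\top\tilde\Sigma z>2\|z\|^2\big)\le\frac\kappa m .
\end{equation}
Since $r(x)$ is independent of $\hat\Sigma$, the second test in \eqref{eq:rel} fails with probability at most $\kappa/m$.

For the first test, write $V=m\tilde\Sigma+B$, where $\tilde\Sigma$ uses the stages $m+1,\dots,2m$. Then $B$ is independent of $\tilde\Sigma$, and $\E B^{-1}\preceq I/m$ by Lemma~\ref{lem:inverse}, since $m/\rho=\Lambda$. Taking $w_t=x_t^\top x/m$ in \eqref{eq:var} gives
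\[
x^\top V^{-1}x\le\frac{x^\top\tilde\Sigma x}m+x^\top(I-\tilde\Sigma)B^{-1}(I-\tilde\Sigma)x .
\]
By \eqref{eq:cheb}, the first term exceeds $2\|x\|^2/m$ with probability at most $\kappa/m$. The second term has mean at most $\kappa\|x\|^2/m^2$, so it exceeds $\|x\|^2/m$ with probability at most $\kappa/m$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\mathcal G$ be a $\sigma$-field for which $x_{\ell+1},\dots,x_n$ are measurable. Suppose that $\Prob(|G_i|>u\mid\mathcal G)\le2\exp(-u^2/(2c\|x_i\|^2))$ for all $u>0$ and $i>\ell$. Then
\[
\E\max_{i>\ell}G_i^2\le2c\kappa\big(2+\log(nd/\kappa)\big).
\]
\end{lemma}

\begin{proof}
Let $a=2c\kappa\log(nd/\kappa)\ge0$. Integrating the tail gives $\E[(G_i^2-a)^+\mid\mathcal G]\le4c\|x_i\|^2e^{-a/(2c\kappa)}$. Therefore $\E\max_iG_i^2\le a+\sum_i\E(G_i^2-a)^+\le a+4c\kappa$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\Delta=\max_{i>\ell}|x_i^\top(\hat\theta-\theta)|\,\one\{x_i\in\Rel\}$. Then $\E\Delta\le\sqrt{\kappa/m}\,\big(5\,\ON+\frac72\sigma\sqrt\Lambda\big)$.
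\end{lemma}

\begin{proof}
Write $X_t=X_t'+X_t''$, where $X_t'=\min\{X_t,\ON\}$. Put $\zeta'=\frac1m\sum_{t\le m}X_t'x_t-\E[X_1'x_1]$, and define $\zeta''$ in the same way from the $X_t''$. By \eqref{eq:white} and \eqref{eq:est},
\[
x^\top(\hat\theta-\theta)=\sum_{t\le\ell}w_t(x)\eta_t+r(x)^\top\zeta'+r(x)^\top\zeta'',
\]
where $w_t(x)=r(x)^\top x_t/m$ for $t\le m$ and $w_t(x)=x^\top V^{-1}x_t$ for $t>m$. Expanding $V^{-1}VV^{-1}$ gives
\[
x^\top V^{-1}x=\|r(x)\|^2/\rho+\sum_{t>m}w_t(x)^2 .
\]
For $x\in\Rel$, the second test gives $\sum_{t\le m}w_t(x)^2\le2\|r(x)\|^2/m\le2\|r(x)\|^2/\rho$. With the first test, we obtain
\begin{equation}\label{eq:weights}
\|r(x)\|^2\le3\|x\|^2/\Lambda,\qquad\|w(x)\|^2\le6\|x\|^2/m\qquad(x\in\Rel).
\end{equation}
We bound the three terms in turn.

\emph{Noise.} Let $\eta=(\eta_t)_{t\le\ell}$ and $G_i=w(x_i)^\top\eta\,\one\{x_i\in\Rel\}$. Conditioning on all features, Lemma~\ref{lem:max} applies with $c=6\sigma^2/m$. Also, $w(x)$ is linear in $x$, so it lies in a subspace of dimension at most $d$ that is determined by the features. If $P$ is the orthogonal projection onto this subspace, then $G_i^2\le6\kappa\|P\eta\|^2/m$ and $\E\|P\eta\|^2\le\sigma^2d$. The better of these two bounds gives $\E\max_iG_i^2\le12\sigma^2\kappa\Lambda/m$.

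\emph{Bounded part.} Now let $G_i=r(x_i)^\top\zeta'\,\one\{x_i\in\Rel\}$, and condition on $(x_t)_{t>m}$. This fixes $r=r(x_i)$. We may assume that $\|r\|^2\le3\|x_i\|^2/\Lambda$, since otherwise $G_i=0$. The variables $Y_t=X_t'r^\top x_t$, $t\le m$, are i.i.d. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$, and it implies
\[
\E\exp\Big(s\sum_{t\le m}(Y_t-\E Y_t)-\frac{s^2}2\sum_{t\le m}(Y_t^2+\E Y_t^2)\Big)\le1\qquad(s\in\mathbb R).
\]
If $x_i\in\Rel$, the second test gives $\sum_t(Y_t^2+\E Y_t^2)\le3m\,\ON^2\|r\|^2$. Markov's inequality, optimized over $s$, therefore gives
\[
\Prob\big(|G_i|>u\mid(x_t)_{t>m}\big)\le2\exp\Big(-\frac{mu^2}{6\,\ON^2\|r\|^2}\Big).
\]
So Lemma~\ref{lem:max} applies with $c=9\,\ON^2/(m\Lambda)$. Also, $G_i^2\le3\kappa\|\zeta'\|^2/\Lambda$ by \eqref{eq:weights}, and $\E\|\zeta'\|^2\le\ON^2d/m$. The better of these two bounds gives $\E\max_iG_i^2\le18\,\ON^2\kappa/m$.

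\emph{Large rewards.} By \eqref{eq:concave}, $\E X_1''\le\ON/n$, so $\E\|\zeta''\|\le2\sqrt\kappa\,\ON/n$. Since $V\succeq\rho I$, we have $\|r(x_i)\|\le\sqrt\kappa$. As $n>3m\ge3\kappa$, this term contributes at most $2\kappa\,\ON/n\le\frac23\sqrt{\kappa/m}\,\ON$ to $\E\Delta$.

The lemma follows because $\sqrt{18}+\frac23<5$ and $\sqrt{12}<\frac72$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $X_i\ge0$, we have $|g(x_i)-X_i\one\{x_i\in\Rel\}|\le\Delta$ for all $i>\ell$. Given the exploration data, $\tau$ is an optimal stopping time for the i.i.d.\ scores $g(x_i)$, and $\tau\le n$. Let $\tau^*\in\{\ell+1,\dots,n\}$ be an optimal stopping time for $X_{\ell+1},\dots,X_n$. Then
\[
\E X_\tau\ge\E g(x_\tau)-\E\Delta\ge\E g(x_{\tau^*})-\E\Delta\ge\E\big[X_{\tau^*}\one\{x_{\tau^*}\in\Rel\}\big]-2\E\Delta .
\]
The feature $x_{\tau^*}$ is independent of $\Rel$. By Lemma~\ref{lem:screen}, the right side is at least $(1-3\kappa/m)A_{n-\ell}(\D)-2\E\Delta$. Lemma~\ref{lem:error} and $\kappa/m\le\sqrt{\kappa/m}$ give the first claim. The second follows from \eqref{eq:concave}, \eqref{eq:HK} and $\ON\le\OPT$.
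\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By \eqref{eq:ours}, $\kappa+\sigma^2\kappa\Lambda/f_n^2=o(n)$, so $m$ exists. We have
\begin{equation}\label{eq:Lambda}
\log d\le\Lambda\le\log(16d)\,\big(1+\log(n/\kappa)\big),
\end{equation}
and $\kappa\log(1+\log(n/\kappa))=o(n)$ whenever $\kappa=o(n)$. Thus $\ell=o(n)$. Now apply Theorem~\ref{thm:main}, using $A_{n-\ell}(\D)\ge(1-\ell/n)\ON$ and $\ON\ge\gamma^*\OPT\ge\gamma^*f_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Let $D=\lfloor d/3\rfloor$ and $N=\lfloor\min\{e^{\delta^2D/8},\,nD/\kappa\}\rfloor$. If $d_\delta$ is large enough, then $N\ge D\ge\delta^{-2}$, $\delta\log N\ge\log2$, and $\log N\ge c'_\delta\Lambda$ for some $c'_\delta>0$. There are $u_1,\dots,u_N\in\{\pm D^{-1/2}\}^D$ with
\[
|u_j^\top u_k|\le\delta\quad(j\ne k),\qquad\frac1{N^2}\sum_{j,k}(u_j^\top u_k)^2\le\frac4D .
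\]
Indeed, for independent random signs, the first property fails with probability at most $N^2e^{-\delta^2D/2}<1/2$ by Hoeffding's inequality. The average in the second has mean at most $1/N+1/D\le2/D$, so that property fails with probability at most $1/2$.

Let $\D_x$ give probability $1/\kappa$ to each of the $2D$ vectors $(1,\pm e_i)$, probability $D/(\kappa N)$ to each $(1,u_j)$, and the remaining probability to $0$. Then $\Sigma\succeq(2/\kappa)I$ and $\|x\|^2\le2$, so Assumption~\ref{ass:lev} holds. Put
\[
a=\sigma\sqrt{\frac{\delta\kappa\log N}{3n}},\qquad\theta_j=a(\delta,u_j),\qquad\Theta=\{\theta_1,\dots,\theta_N\}.
\]
Under $\theta_j$, the feature $(1,u_j)$ has reward $(1+\delta)a$, and every other feature has reward in $[0,2\delta a]$. Since $D/(\kappa N)\ge1/n$, we have $\OPT\ge(1-1/e)a$, which is of the required order.

Let $P_j$ be the law of all $n$ observations under $\theta_j$, and let $P_0$ be their law under $a(\delta,0)$. Then
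\[
\frac1N\sum_j\mathrm{KL}(P_j\|P_0)\le\frac{na^2}{2\sigma^2}\Big(\frac2\kappa+\frac D\kappa\cdot\frac4D\Big)=\delta\log N .
\]
Take the parameter $\theta_J$ with $J$ uniform on $[N]$, and view the selected feature as an estimate of $J$. By Fano's inequality, the policy selects $(1,u_J)$ with probability at most $(\delta\log N+\log2)/\log N\le2\delta$. So its average payoff is at most $4\delta a$. Finally, $4\delta a\le7\delta\,\OPT$ for every $\theta_j$. \qed

\subsection{A Reduction to Stopping with an Unknown Distribution}\label{app:embed}

For the upper bounds in Theorem~\ref{thm:horizon}, we embed a simpler game in the linear model. In this game $Z_1,\dots,Z_k$ are i.i.d.\ from an unknown distribution $F$, which is revealed after stage $b$. A \emph{blind rule} is a randomized stopping time $\pi\in[b]\cup\{\infty\}$ that does not depend on $F$. Its value is
\[
U_F(\pi)=\E_F[Z_\pi;\,\pi\le b]+\Prob_F(\pi>b)\,A_{k-b}(F).
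\]
Equivalently, a blind rule is a list of stopping probabilities $p_i(z_1,\dots,z_i)\ge0$, $i\le b$, whose sum along every sequence is at most $1$. The value is affine in this list.

\begin{lemma}\label{lem:embed}
In the setting of Theorem~\ref{thm:horizon}, let $0<\alpha'<\min\{\alpha,1\}$, $c>0$ and $\Phi\in\{A,M\}$. Suppose that the following holds for infinitely many $k$, with $b=\lfloor\alpha'k\rfloor$. There is a finite family $\mathcal F$ of finitely supported distributions on the nonnegative integers, with positive means, such that every blind rule has $U_F(\pi)\le c\,\Phi_k(F)$ for some $F\in\mathcal F$.

Then $\limsup R_n^{\mathrm{on}}\le c$ if $\Phi=A$, and $\limsup R_n\le c$ if $\Phi=M$.
\end{lemma}

The construction stores each value as a signed sum of bits. Let $N=\lfloor d^{1/4}\rfloor$ and $B=4N^2$. Fix $h\in\{\pm B^{-1/2}\}^B$ with equally many entries of each sign. For a fixed integer $v\ge0$ and large $N$, let $\nu_v$ be the uniform distribution on $\{\vartheta\in\{0,1\}^B:h^\top\vartheta=v\}$.

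\begin{lemma}\label{lem:hide}
Fix $v$, and let $u$ be even with $B/u\to\infty$ and $B/u=o(\log N)$. Consider $N'\ge N/2$ blocks of $B$ bits, with a prescribed set of at least $u$ bits erased in each. In one experiment, the blocks are drawn independently from $\nu_0$. In another, one uniformly chosen block is drawn from $\nu_v$ instead. The total variation distance between the two laws of the visible bits is $o(1)$, uniformly in $N'$ and the erased sets.
\end{lemma}

\begin{proof}
We may assume that exactly $u$ bits are erased in each block. After flipping the bits where $h$ is negative, $\nu_v$ is uniform on the strings with $B/2+v\sqrt B$ ones. For even $j$, let $\beta_j(z)=2^{-j}\binom j{j/2+z}$. This is largest at $z=0$, and for integers $|z|\le j/4$,
\[
\frac{\beta_j(0)}{\beta_j(z)}=\prod_{i=1}^{|z|}\Big(1+\frac{2i-1}{j/2-i+1}\Big)\le e^{4z^2/j}.
\]

Let $P_v$ be the law of the visible part $y$ of one block, and write its number of ones as $(B-u)/2-z$. Under $P_v$, the number of erased ones, $u/2+z+v\sqrt B$, is hypergeometric. It has mean $u/2+uv/\sqrt B$ and variance at most $u/4$. Hence $E=\{|z|\le(v+1)\sqrt B\}$ satisfies $P_v(E^c)\le u/(4B)=o(1)$. On $E$ we have $|z|\le u/4$ for large $N$, so
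\[
\frac{P_v(y)}{P_0(y)}=\frac{\beta_u(z+v\sqrt B)}{\beta_u(z)}\cdot\frac{\beta_B(0)}{\beta_B(v\sqrt B)}\le\exp\Big(\frac{4(v+1)^2B}u+4v^2\Big)=N^{o(1)}.
\]

Replace $P_v$ by $P_v(\cdot\mid E)$, at a cost of $o(1)$ in total variation. Its density $f$ with respect to $P_0$ is at most $N^{o(1)}$. The likelihood ratio of the two experiments is now $\frac1{N'}\sum_af(y_a)$. In the first experiment it has mean $1$ and variance at most $\max f/N'=o(1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Fix $\alpha''\in(\alpha',\min\{\alpha,1\})$ and $\varepsilon\in(0,1/8)$ with $(1-\varepsilon)\alpha''>\alpha'$. Let $n_0=\lfloor\alpha''n\rfloor$. Take a large $k$ from the hypothesis, with its family $\mathcal F$. After multiplying all values by an integer, we may assume that $\varepsilon M_k(F)\ge1$ for all $F\in\mathcal F$. Let $\mathcal V$ consist of $0$ and all the support points, and let $\bar v=\max\mathcal V$.

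Next fix an integer $K\ge\max\{6k,\bar vk^2\}$ so large that the empirical distribution $\hat F$ of $K$ draws from $F$ satisfies
\begin{equation}\label{eq:emp}
\E|A_j(\hat F)-A_j(F)|\le1,\qquad\E|M_j(\hat F)-M_j(F)|\le1\qquad(j\le k,\ F\in\mathcal F).
\end{equation}
This is possible because $A_j$ and $M_j$ are continuous on the distributions over $\mathcal V$. None of these choices depends on $n$.

\emph{Step 1: the instance.}
Use $N$ blocks of $B$ coordinates, so that the dimension is $NB\le d/2$ for large $d$. Let the \emph{probe} $h_a$ equal $h$ on block $a$ and zero elsewhere. The distribution $\D_x$ gives probability $1/\kappa$ to each standard basis vector, probability $(1-\varepsilon)k/(Kn)$ to each probe, and the remaining probability to $0$. These probabilities are valid because $d\le\kappa\le n$. Since $\Sigma\succeq I/\kappa$ and $\|x\|\le1$, Assumption~\ref{ass:lev} holds.

For $F\in\mathcal F$, draw $\theta$ as follows. Choose a uniformly random injection $\phi:[K]\to[N]$ and i.i.d.\ values $s_1,\dots,s_K\sim F$, with empirical distribution $\hat F$. Then draw the blocks independently, using $\nu_{s_j}$ for block $\phi(j)$ and $\nu_0$ for all other blocks. Every such $\theta$ is admissible. The expectations below include this draw.

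Call stage $t$ a \emph{hit} with label $\omega_t=j$ if $x_t=h_{\phi(j)}$, and set $\omega_t=0$ at the other stages. The $\omega_t$ are i.i.d.\ and independent of $(\phi,s,\theta)$, and each stage is a hit with probability $(1-\varepsilon)k/n$. Let $t_1<\dots<t_J$ be the hits, and let $Z_i=X_{t_i}$. Given the hit times and $(\phi,s,\theta)$, the $Z_i$ are i.i.d.\ from $\hat F$. All other rewards are at most $1$.

\emph{Step 2: the benchmark.}
Let $\mathcal A$ be the event that $(1-2\varepsilon)k\le J\le k$ and that at least $b$ hits occur by stage $n_0$. By the Chebyshev and Cauchy--Schwarz inequalities, if $k$ was chosen large enough, then for all large $n$,
\begin{equation}\label{eq:A}
\E[(1+J/k)\one_{\mathcal A^c}]\le\varepsilon .
\end{equation}
The prophet, or an informed gambler, may use only the first $\lceil(1-2\varepsilon)k\rceil$ hits. So \eqref{eq:concave} and \eqref{eq:emp} give
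\begin{equation}\label{eq:bench}
\E\,\Phi_n(\D)\ge(1-\varepsilon)(1-2\varepsilon)\E\,\Phi_k(\hat F)\ge\Phi_k(F)-4\varepsilon M_k(F).
\end{equation}

\emph{Step 3: the later hits.}
Fix a policy $\tau$. Let $\mathcal A'\subseteq\mathcal A$ be the event that, in addition, the first $b$ hits have distinct labels. On $\mathcal A$ define
\[
Y=\sum_{i\le b}Z_i\one\{\tau=t_i\}+A_{k-b}(F)\,\one\{\tau\notin\{t_1,\dots,t_b\}\}\in[0,\bar v].
\]
We claim that
\begin{equation}\label{eq:Y}
\E X_\tau\le\E[Y\one_{\mathcal A'}]+4\varepsilon M_k(F).
\end{equation}
Stages that are not hits contribute at most $1$. Since $\E[\max_iZ_i\mid\omega]\le M_J(F)\le(1+J/k)M_k(F)$, hits on $\mathcal A^c$ contribute at most $\varepsilon M_k(F)$ by \eqref{eq:A}.

On $\mathcal A$, condition on $(\phi,s,\theta)$, the hit times, the first $b$ labels, the features at stages that are not hits, and the policy's randomness. The remaining labels are i.i.d.\ uniform and are revealed in order. So if $\tau\notin\{t_1,\dots,t_b\}$, the later hits contribute at most $A_{k-b}(\hat F)$. Replacing $\hat F$ by $F$ costs at most $1$, by \eqref{eq:emp}. Replacing $\mathcal A$ by $\mathcal A'$ costs at most $\bar vk^2/K\le1$. As $1\le\varepsilon M_k(F)$, this proves \eqref{eq:Y}.

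\emph{Step 4: many bits remain unseen.}
Since $\alpha''<\alpha$, there is a constant $c_1\in(0,1)$ such that
\[
q:=(1-1/\kappa)^{n_0}\ge(\log d)^{-c_1}
\]
for large $n$. Let $u$ be the largest even integer not exceeding $B(\log d)^{-c_1}/2$. It satisfies the conditions of Lemma~\ref{lem:hide}.

Let $\mathcal E$ be the event that, by stage $n_0$, at most $N/3$ probes have appeared and at least $u$ basis vectors of every block have not appeared. The number of probe appearances is binomial with mean at most $Nk/K\le N/6$. The number of unseen basis vectors in a block has mean $qB\ge2u$. Its variance is at most $qB$, because the indicators are negatively correlated. Chebyshev's inequality and a union bound give
\[
\Prob(\mathcal E^c)\le\frac6N+\frac{4N}{qB}=o(1).
\]

\emph{Step 5: the policy is blind at the first $b$ hits.}
Fix $\omega\in\mathcal A'$, and rename the labels so that the first $b$ hits have labels $1,\dots,b$. For every $s\in\mathcal V^K$ and $i\le b$, let $p_i(s)$ be the probability that $\tau=t_i$, given $\omega$, when the values $s$ are used in Step 1. This does not depend on $F$, and $\sum_ip_i(s)\le1$.

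Let $j>i$. Condition further on $x_1,\dots,x_{t_i}$ and on $\phi(j')$ for all $j'\ne j$. The law of these variables does not depend on $s$. Label $j$ has not occurred by stage $t_i$. Therefore $\phi(j)$ is uniform on the set $\mathcal C$ of blocks that are not among the $\phi(j')$ and whose probes have not appeared. The rewards seen so far involve the blocks in $\mathcal C$ only through single bits. The other blocks are independent of these, and their law does not depend on $s_j$.

Since $t_i\le n_0$, except with probability $\Prob(\mathcal E^c\mid\omega)$ we have $|\mathcal C|\ge2N/3-K\ge N/2$, with at least $u$ unseen bits in every block. By Lemma~\ref{lem:hide}, replacing $s_j$ by $0$ changes $p_i(s)$ by at most
\[
\xi(\omega)=\Prob(\mathcal E^c\mid\omega)+o(1),
\]
where the $o(1)$ is uniform in $\omega$, $s$ and the policy.

Let $\bar p_i(s_1,\dots,s_i)$ be the minimum of $p_i(s)$ over $s_{i+1},\dots,s_K\in\mathcal V$, and let it be zero for sequences that leave $\mathcal V$. Then $\bar p$ is a blind rule. Changing one coordinate at a time gives $0\le p_i-\bar p_i\le2K\xi(\omega)$, so
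\[
\E[Y\mid\omega]\le U_F(\bar p)+2Kb\bar v\,\xi(\omega).
\]
Average the rules $\bar p$ over $\omega$, conditionally on $\mathcal A'$. Since $\E\xi(\omega)=o(1)$, we obtain one blind rule $\pi$ with $\E[Y\one_{\mathcal A'}]\le U_F(\pi)+o(1)$ for all $F\in\mathcal F$.

Choose $F$ with $U_F(\pi)\le c\,\Phi_k(F)$. By \eqref{eq:bench}, \eqref{eq:Y} and $M_k\le2\Phi_k$,
\[
\frac{\E X_\tau}{\E\,\Phi_n(\D)}\le\frac{c+8\varepsilon+o(1)}{1-8\varepsilon}.
\]
The policy's worst-case ratio over $\theta$ is at most this ratio of averages. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

We begin with two properties of $\gamma$. By \eqref{eq:concave}, $\frac{1-\alpha}{1-\alpha'}\gamma(\alpha')\le\gamma(\alpha)\le\gamma(\alpha')$ for $\alpha'\le\alpha<1$. So $\gamma$ is continuous. Also $M_k\le A_k+k\E(Z-A_k)^+$, which gives $A_k-A_{k-b}\ge b\,\E(Z-A_k)^+\ge\frac bk(M_k-A_k)$. Applying this to nearly extremal distributions in \eqref{eq:HK} yields
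\begin{equation}\label{eq:gamma}
\gamma(\alpha)\le\gamma^*-\alpha(1-\gamma^*)\le\gamma^*-\alpha/4 .
\end{equation}

\paragraph{Achievability.}
Suppose first that $\alpha<1$, so that $\kappa=o(n)$. Run Algorithm~\ref{alg:main} with $m=\lceil\sqrt{\kappa n}\rceil$. By \eqref{eq:Lambda}, $\ell/n\to\alpha$. Theorem~\ref{thm:main} gives $\E X_\tau\ge A_{n-\ell}(\D)-o(\ON)$, uniformly over instances. Hence
\begin{equation}\label{eq:ach}
\liminf R_n^{\mathrm{on}}\ge1-\alpha,\qquad\liminf R_n\ge\gamma(\alpha).
\end{equation}

For larger $\alpha$ we add a secretary rule. Break ties with independent uniform variables, and accept the first reward among the stages $i_0+1,\dots,\ell$ that is the largest so far. This rule stops at stage $i$ with probability $i_0/(i(i-1))$, independently of $\max_{t\le i}X_t$. So it fails to stop with probability $i_0/\ell$, and it earns
\[
\sum_{i=i_0+1}^\ell\frac{i_0}{i(i-1)}M_i(\D)\ge\frac{i_0}n\log\frac\ell{i_0}\cdot\OPT .
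\]
Taking $n$ in place of $\ell$ and $i_0=\lceil n/e\rceil$ shows that $\liminf R_n\ge1/e$ for every $\alpha$.

For $1/2<\alpha<1$, let $t=\alpha e^{1/\alpha-2}<\alpha$ and $i_0=\lceil tn\rceil$. If the secretary rule does not stop by stage $\ell$, continue with Algorithm~\ref{alg:main}. Given the exploration data, the expected payoff of that algorithm is always at most $A_{n-\ell}(\D)$, and its mean shortfall is $o(\ON)$. So the continuation earns at least $(i_0/\ell)A_{n-\ell}(\D)-o(\ON)$. Altogether,
\[
\liminf R_n^{\mathrm{on}}\ge t\log\frac\alpha t+\frac t\alpha(1-\alpha)=t=\psi(\alpha).
\]

\paragraph{Upper bounds in (i) and (ii).}
We have $R_n\le R_n^{\mathrm{on}}\le1$, and $\psi$ is continuous. So it suffices to show that $\limsup R_n^{\mathrm{on}}\le\psi(\alpha')$ whenever $0<\alpha'<\min\{\alpha,1\}$.

Let $b=\lfloor\alpha'k\rfloor$, $Q=k^2$ and $\mu=1/Q$. Let $I,G_1,G_2,\dots$ be i.i.d.\ with $\Prob(I=j)=\mu(1-\mu)^j$ for $j\ge0$. Set $Z_i=Q^{I-G_i}\one\{G_i\le I\}$, and let $F_j$ be the law of $Z_i$ given $I=j$. Then
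\begin{equation}\label{eq:geo}
A_{k-b}(F_j)\le Q^j\big((k-b)\mu+1/Q\big),\qquad A_k(F_j)\ge Q^j\big(1-(1-\mu)^k\big)\ge Q^j\mu(k-1).
\end{equation}

For a blind rule $\pi$, put $T_i=\Prob(\pi>i)$ and $w_i=\Prob(\pi=i,\,G_i=0)/\mu$. We claim that
\[
w_i\le T_{i-1},\qquad w_i\le(i+1)(T_{i-1}-T_i).
\]
The first inequality holds because $G_i$ is independent of the past. For the second, condition on $I-G_1,\dots,I-G_i$, which determine $Z_1,\dots,Z_i$. The posterior probability of $I=j$ is proportional to $(1-\mu)^{(i+1)j}$ on a half-line of integers. So every value of $I$, including the one for which $G_i=0$, has posterior probability at most $1-(1-\mu)^{i+1}\le(i+1)\mu$.

Define $c_b=k-b$ and $c_{i-1}=c_i+(1-\frac{c_i}{i+1})^+$. The two inequalities give
\[
w_i+c_iT_i\le c_iT_{i-1}+\Big(1-\frac{c_i}{i+1}\Big)w_i\le c_{i-1}T_{i-1}.
\]
Summing over $i$ and using \eqref{eq:geo}, we get
\[
\E\big[Q^{-I}U_{F_I}(\pi)\big]\le\mu\Big(\sum_{i\le b}w_i+(k-b)T_b\Big)+\frac1Q\le\mu(c_0+1).
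\]
Choose $j_0$ with $\Prob(I\le j_0)\ge1-1/k$. Then some $j\le j_0$ satisfies
\[
\frac{U_{F_j}(\pi)}{A_k(F_j)}\le\frac{c_0+1}{(k-1)(1-1/k)}.
\]

It remains to evaluate $c_0$. If $\alpha'<1/2$, then $c_0=k-b$ for large $k$. Otherwise, note that $c_i\le i+1$ implies $c_{i-1}/i=c_i/(i+1)+1/i$. So, as $i$ decreases from $b$,
\[
\frac{c_i}{i+1}=\frac{k-b}{b+1}+\sum_{j=i+1}^b\frac1j
\]
until the first index $i^*$ at which this quantity is at least $1$. From then on $c_i$ is constant. Thus $c_0=i^*+O(1)$ and $i^*/k\to\alpha'e^{1/\alpha'-2}$. In both cases $c_0/k\to\psi(\alpha')$. Lemma~\ref{lem:embed} now applies with $\Phi=A$, $\mathcal F=\{F_j:j\le j_0\}$ and any $c>\psi(\alpha')$.

\paragraph{Upper bounds in (iii) and (iv).}
If $\alpha=0$, then Proposition~\ref{prop:ceiling} and \eqref{eq:ach} give $R_n\to\gamma^*$. The proposition applies because its instances have bounded leverage and $\kappa\to\infty$.

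Now let $0<\alpha'<\min\{\alpha,1/10\}$, $b=\lfloor\alpha'k\rfloor$ and $\varepsilon>0$. For infinitely many $k$ there is an $F$ with $A_{k-b}(F)<(\gamma(\alpha')+\varepsilon)M_k(F)$. By truncating, rounding and scaling, we may take $F$ to be supported on $\{1,\dots,\bar v\}$ for some $\bar v$.

Let $H$ be the top $1/b$ quantile of $F$, normalized to mass one, and let $F_0=(1-\frac1b)\delta_0+\frac1bH$. Couple $F$ and $F_0$ by their quantiles. The two maxima agree unless all $k$ quantiles are below $1-1/b$, and that event consists of the smallest outcomes of the maximum. Hence
\begin{equation}\label{eq:F0}
v:=A_{k-b}(F_0)\le A_{k-b}(F),\qquad M_k(F_0)\ge(1-e^{-1/\alpha'})M_k(F).
\end{equation}
Since $F_0$ has an atom at zero, $v$ is strictly below the largest point in the support of $H$. We may therefore define the distribution
\[
H'(z)=\frac{(z-v)^+H(z)}{b\,\E_{F_0}(Z-v)^+}\ \ge\ \frac{9(z-v)^+}v\,H(z),
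\]
where the inequality uses \eqref{eq:concave} and $k-b\ge9b$.

Fix an integer $Q>\bar v$. Write $tH$ for the law of $t$ times a draw from $H$, and set
\[
F_{j+1}=\Big(1-\frac2b\Big)F_j+\frac1b\,(Q^jH')+\frac1b\,(Q^{j+1}H).
\]
The distribution $F_j$ gives mass $H(z)/b$ to $Q^jz$, and all its other values are at most $Q^{j-1}\bar v<Q^j$. So $M_k(F_j)\ge Q^jM_k(F_0)$ and $A_{k-b}(F_j)\le Q^j(v+\bar v/Q)$. For a blind rule $\pi$, let
\[
W_j=\E_{F_j}\big[(Q^{-j}Z_\pi-v)^+;\ \pi\le b,\ Z_\pi\ge Q^j\big],\qquad P_j=\Prob_{F_j}(\pi\le b,\ Z_\pi<Q^j).
\]
Splitting according to whether the rule stops at a large value, stops at a small value, or does not stop, we get
\begin{equation}\label{eq:chain}
Q^{-j}U_{F_j}(\pi)\le v+\bar v/Q+W_j-vP_j .
\end{equation}

A gain under $F_j$ forces a loss under $F_{j+1}$. Indeed, take a sequence of length at most $b$ that has positive probability under $F_j$ and ends with $Q^jz\ge Q^j$. Its probability under $F_{j+1}$, divided by its probability under $F_j$, is at least
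\[
\Big(1-\frac2b\Big)^b\frac{H'(z)}{H(z)}\ge\frac{(z-v)^+}v
\]
for large $b$, because $9e^{-2}>1$. Multiply by the probability that $\pi$ stops at the end of the sequence, and sum over sequences. This gives $vP_{j+1}\ge W_j$.

It follows that $\sum_{j=1}^Q(W_j-vP_j)\le W_Q\le\bar v$. By \eqref{eq:chain}, some $j\in[Q]$ has $Q^{-j}U_{F_j}(\pi)\le v+2\bar v/Q$. For $Q$ large enough, \eqref{eq:F0} then gives
\[
\frac{U_{F_j}(\pi)}{M_k(F_j)}\le\frac{\gamma(\alpha')+2\varepsilon}{1-e^{-1/\alpha'}} .
\]
Apply Lemma~\ref{lem:embed} with $\Phi=M$ and $\mathcal F=\{F_1,\dots,F_Q\}$, and let $\varepsilon\to0$. We have $\gamma(\alpha')\le1-e^{-1/\alpha'}$ and $e^{-1/\alpha'}\le\alpha'/20$. Together with \eqref{eq:gamma}, these give
\[
\limsup R_n\le\frac{\gamma(\alpha')}{1-e^{-1/\alpha'}}\le\gamma(\alpha')+e^{-1/\alpha'}\le\gamma^*-\frac{\alpha'}5 .
\]
Letting $\alpha'$ increase to $\min\{\alpha,1/10\}$ proves (iii) and (iv). \qed

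\end{document}
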